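# Lattice Gaussian Constellations and the Least Gap to AWGN Capacity at High Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an $n$-dimensional constellation can approach the capacity of the additive white Gaussian noise (AWGN) channel as its entropy $H$ per dimension grows, with $n$ and the signal-to-noise ratio fixed. The least gap over all inputs is $\exp\{-(1+o(1))\frac{\pi}{e}\,\eta\tanh\eta\;\Gamma_n e^{2H}\}$, where $\cosh\eta=1+1/\mathsf{SNR}$. Here $\Gamma_n$ is a weighted analogue of Hermite's constant, equal to $1,2,4$ for $n=1,8,24$. In dimensions 8 and 24, every sequence of inputs attaining this exponent converges locally to the $E_8$ or Leech lattice with Gaussian weights. The lattice Gaussian distribution itself, on a shrinking lattice of fixed shape, misses the optimum exponent at every SNR. Its gap is quadratic in the flatness factor. Among inputs on the same lattice coset, it is asymptotically optimal if $\mathsf{SNR}>1$ and exponentially suboptimal if $\mathsf{SNR}<1/6$.

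## I. Introduction

Coded modulation for the AWGN channel starts from a discrete constellation. Its mutual information should be close to capacity. Its entropy should be small, because the excess of entropy over mutual information is redundancy that the code must supply. Gaussian weights on a lattice are the classical choice [1], [2].

Ling and Belfiore [3, Theorem 2] proved that this choice loses at most six times the flatness factor, under mild conditions, and based their notion of *good constellations* on that bound. Together with their entropy estimate [3, Lemma 6], it gives a gap that decays doubly exponentially in the entropy. Later work removed the SNR restriction from their coding theorem by dithering [4]. Our subject is the constellation theorem: how much smaller can the gap be made?

We answer this for fixed $n$ and SNR, in the limit $H\to\infty$. Write the gap as $\exp\{-(E+o(1))\frac{2\pi}{e}e^{2H}\}$, and let $\gamma_n$ be Hermite's constant.

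| Input | $E$ |
|---|---|
| Lattice Gaussian on the best fixed shape, bound of [3] | $\gamma_n/(2+2\,\mathsf{SNR})$ |
| The same input, exact value (Theorem 1) | $\gamma_n/(1+\mathsf{SNR})$ |
| Best of all inputs, exact value (Theorem 2) | $\frac12\Gamma_n\,\eta\tanh\eta$ |

The optimum is the product of a channel factor and a geometric factor $\Gamma_n\ge\gamma_n$, which is defined by a variational problem. The converse assumes no structure of the input. In dimensions 8 and 24, optimality nevertheless forces a lattice to appear (Theorem 3). In dimensions 10 to 12, a Hadamard matrix gives a larger geometric factor than the record lattices do.

Scalar constellations with a given number of points were studied by Wu and Verdú [5] and by Ma, Wu and Yang [6]. The converse in [6] uses moment matrices, as ours does. Girish, Shamai and Telatar studied the scalar entropy-constrained capacity at fixed entropy, as $\mathsf{SNR}\to0$ [7] and as $\mathsf{SNR}\to\infty$ [8]. In the latter limit they found the discrete Gaussian to be optimal. Our Hermite expansions are akin to those used in Gaussian kernel quadrature [9].

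On the geometric side, we use the linear programming method of Cohn and Elkies [10], with the auxiliary functions of [11], [12]. Cohen, Cohn and Viazovska [13] used these functions to identify the unweighted point configurations with the largest spectral gap in dimensions 8 and 24. Proposition 1 is a weighted version of that bound, and the last step of Theorem 3 follows the uniqueness argument of [10].

Section II treats inputs on a given lattice and defines $\Gamma_n$. Section III finds the least gap at a given entropy, and Section IV describes the optimal inputs. Section V lists what remains open. Logarithms are natural.

## II. Good Constellations and Periodic Designs

### A. Preliminaries

An *input* is a random vector $X\in\mathbb R^n$ with $\mathbb E\|X\|^2\le n$. The output is $Y=X+W$, where $W$ is Gaussian with variance $1/\mathsf{SNR}$ per dimension. Let $f_\sigma$ be the centered Gaussian density with variance $\sigma^2$ per dimension, and let $\varphi=f_1$. Fourier transforms are $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$. The positive constants $c,C$ may change from line to line and may depend on any quantity held fixed.

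Define
$$\alpha=\frac{\mathsf{SNR}}{1+\mathsf{SNR}},\quad \cosh\eta=\frac1\alpha,\quad q=e^{-\eta},\quad s^2=\tanh\eta,\quad \kappa=\frac{\eta s^2}{2},$$
with $\eta>0$. Then
$$s^4=1-\alpha^2,\qquad s^2=\frac{1-q^2}{1+q^2}=1-\alpha q,\qquad \alpha=\frac{2q}{1+q^2}.\tag{1}$$
In terms of the normalized output $Z=\sqrt\alpha\,Y$, the gap to capacity is
$$\Delta(X):=\frac n2\log(1+\mathsf{SNR})-\mathbb I(X;Y)=\mathbb D(Z\|\varphi)+\frac\alpha2\big(n-\mathbb E\|X\|^2\big).\tag{2}$$
Let $\Delta_n(H)$ be its infimum over discrete inputs with $\mathbb H(X)\le nH$.

For a function or signed measure $r$, put
$$(Tr)(y)=\int f_{\sqrt{1-\alpha}}(x-\sqrt\alpha\,y)\,r(dx).$$
We use three properties of $T$:

- $\mathbb E\,G(Z)=\mathbb E\,(TG)(X)$ for a test function $G$.
- If $X$ has law $\varphi r$, then $Z$ has density $\varphi\,Tr$.
- $|Te^{i\langle\xi,\cdot\rangle}|=e^{-(1-\alpha)\|\xi\|^2/2}$.

The norm of $L^2(\varphi)$ is written $\|\cdot\|_2$.

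### B. The Gap on a Given Lattice

Let $\Lambda$ be a lattice with volume $V(\Lambda)$ and dual $\Lambda^*$. The lattice Gaussian $D_{\Lambda-\mathbf c,\sigma}$ gives $x\in\Lambda-\mathbf c$ a probability proportional to $f_\sigma(x)$. By Poisson summation, the flatness factor of [3] is
$$\epsilon_\Lambda(\sigma)=\sum_{\xi\in2\pi\Lambda^*\setminus\{0\}}e^{-\sigma^2\|\xi\|^2/2}.$$
The next theorem, proved in Appendix B, should be compared with the bound $\Delta\le6\varepsilon$ of [3].

**Theorem 1 (Gap on a given lattice).** *Fix $\Lambda_0$ and the SNR. Let $\Lambda=a\Lambda_0$ with $a\to0$, and let the shift $\mathbf c$ be arbitrary. Put $\varepsilon=\epsilon_\Lambda(\sqrt{1-\alpha})$, and let $\tau$ be the kissing number of $\Lambda_0^*$.*

*(a) The input $D_{\Lambda-\mathbf c,\sigma_s}$, with $\sigma_s$ chosen so that $\mathbb E\|X\|^2=n$, has $\Delta=(1+o(1))\,\varepsilon^2/(2\tau)$.*

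*(b) If $\mathsf{SNR}>1$, every input on $\Lambda-\mathbf c$ has $\Delta\ge(1-o(1))\,\varepsilon^2/(2\tau)$.*

*(c) If $\mathsf{SNR}<1/6$, there are $\delta>0$ and inputs on $\Lambda-\mathbf c$ with $\Delta=O(\varepsilon^{2+\delta})$.*

### C. Periodic Designs

The flatness factor is governed by the lowest nonzero frequency of the lattice. We extend this frequency to weighted unions of cosets.

**Definition 1 (Periodic design).** A *design* is a pair $(\Lambda,U)$, where $U$ is a discrete random element of $\mathbb R^n/\Lambda$ with finite entropy. Its *spectral gap* $\omega$ is the least norm of a nonzero $\xi\in2\pi\Lambda^*$ with $\mathbb Ee^{i\langle\xi,U\rangle}\ne0$. Set
$$\gamma(\Lambda,U)=\Big(\frac{\omega}{2\pi}\Big)^2\big(V(\Lambda)e^{-\mathbb H(U)}\big)^{2/n},\qquad \Gamma_n=\sup_{(\Lambda,U)}\gamma(\Lambda,U).$$

The quantity $\gamma(\Lambda,U)$ is invariant under scaling. For constant $U$ it is the Hermite invariant $\gamma(\Lambda^*)$, so $\Gamma_n\ge\gamma_n$.

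**Proposition 1.** *Let $f\ge0$ be an even Schwartz function with $f(0)=\hat f(0)=1$ and $\hat f(\xi)\le0$ for $\|\xi\|\ge\omega_0$. Then $\Gamma_n\le(\omega_0/2\pi)^2$.*

*Proof.* Scale a design so that $\omega=\omega_0$, and let $U'$ be an independent copy of $U$. Jensen's inequality and Poisson summation give
$$e^{-\mathbb H(U)}\le\mathbb P(U=U')\le\mathbb E\sum_{\lambda\in\Lambda}f(\lambda+U-U')=\frac1{V(\Lambda)}\sum_{\xi\in2\pi\Lambda^*}\hat f(\xi)\,\big|\mathbb Ee^{i\langle\xi,U\rangle}\big|^2\le\frac1{V(\Lambda)}.\qquad\square$$

A dilate of $(1+\|x\|^2)e^{-\|x\|^2/2}$ shows that $\Gamma_n<\infty$. For $n=1$ the proof also applies to $(\sin\pi x/\pi x)^2$, with $\omega_0=2\pi$.

For $n=8,24$, the Fourier transforms of the functions in [11, Theorem 3] and [12, Section 4] satisfy the hypotheses with $\omega_0=2\pi\sqrt{\gamma_n}$. Hence
$$\Gamma_1=1,\qquad\Gamma_8=\gamma_8=2,\qquad\Gamma_{24}=\gamma_{24}=4.$$
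These two functions also satisfy
$$f(x)=0\ \Longrightarrow\ \|x\|^2\in2\mathbb Z\ \text{ and }\ \|x\|^2\ge\gamma_n.\tag{3}$$
For $n=8$ this is part of the cited theorem. For $n=24$ it follows from the integral formulas in [12, Section 4], the strict inequalities in Lemmas A.2 and A.3 there, and the value $1/156$ at radius $\sqrt2$.

**Example 1.** Let $v$ be uniform over the rows of a $12\times12$ Hadamard matrix and their negatives, restricted to $n\le12$ columns. The product of any one, two or three distinct coordinates of $v$ has mean zero; this is a classical orthogonal array [14].

Take $\Lambda=\mathbb Z^n$ and $U=(\mathbf 1-v)/4$, so that $e^{2\pi i\langle k,U\rangle}=\prod_jv_j^{k_j}$. An integer vector with $0<\|k\|^2<4$ has between one and three nonzero entries, all equal to $\pm1$. Thus $\omega\ge4\pi$ and $\Gamma_n\ge4\cdot24^{-2/n}$.

For $n=10,11,12$ this bound is approximately $2.118,\ 2.244,\ 2.355$. The record lattices $\Lambda_{10},K_{11},K_{12}$ of [15] have Hermite invariants $2.058,\ 2.140,\ 2.309$. So $\Gamma_n>\gamma_n$ in these dimensions unless denser lattices exist.

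## III. The Least Gap at a Given Entropy

### A. Converse

Fix $\rho\in(0,1)$, and consider a sequence of inputs, indexed by $K\to\infty$, with
$$\Delta(X)\le e^{-\kappa K^2/\rho}.\tag{4}$$
Let $\mathcal B$ be the class of Schwartz functions whose Fourier transforms are supported in the unit ball. Let $B_K=\{u:\|u\|^2\le\log K\}$. The key fact, proved in Appendix A, is that such inputs look Gaussian at resolution $1/K$.

**Lemma 1 (Local limit).** *Under (4), for each $w\in\mathcal B$ and uniformly in $u\in B_K$,*
$$K^n\,\mathbb E\,w\big(K(X-u)\big)=\varphi(u)\Big(\int w+O(K^{-1/3})\Big).$$

It follows that small pieces of $X$ are approximate designs, which forces $X$ to have large entropy.

**Lemma 2.** *Under (4), $\ \mathbb H(X)\ge\frac n2\log\frac{eK^2}{2\pi\Gamma_n}-o(1)$.*

*Proof.* We may assume $\mathbb H(X)<\infty$. Fix $\delta\in(0,1)$ and $\ell>0$. Let $k$ be a Schwartz probability density with $\hat k$ supported in $\|\xi\|\le\delta$. Let $w$ be its convolution with the uniform density on $[-\ell/2,\ell/2]^n$. Then $w\le\ell^{-n}$, and $\hat w$ vanishes at the nonzero points of $(2\pi/\ell)\mathbb Z^n$.

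Put $S=X-A/K$, where $A$ is independent of $X$ and has density $w$. The density of $S$ is $p(u)=K^n\mathbb Ew(K(X-u))\le(K/\ell)^n$. By Lemma 1, $p=\varphi\cdot(1+O(K^{-1/3}))$ on $B_K$, and so $\mathbb P(S\notin B_K)=O(K^{-1/3})$. In the integral $h(S)=-\int p\log p$, the set $B_K$ therefore contributes $\frac n2\log 2\pi e+o(1)$, and its complement contributes at least $-o(1)$. Hence
$$\mathbb I(X;S)\ge\frac n2\log(2\pi eK^2)-h(A)-o(1).\tag{5}$$

Given $S=u\in B_K$, let $U_u=K(X-u)\bmod\ell\mathbb Z^n$. For $\xi\in(2\pi/\ell)\mathbb Z^n$ with $0<\|\xi\|\le1-\delta$, the function $we^{-i\langle\xi,\cdot\rangle}$ lies in $\mathcal B$ and has integral zero. By Lemma 1, the Fourier coefficient of $U_u$ at $\xi$ tends to zero uniformly in $u$. Thus any weak limit of such laws either has infinite entropy or is a design with spectral gap at least $1-\delta$.

Laws on the torus form a weakly compact set. Entropy, taken to be infinite for nondiscrete laws, is weakly lower semicontinuous, as one sees from fine partitions into continuity sets of the limit. Since $\mathbb H(X\mid S=u)\ge\mathbb H(U_u)$, Definition 1 gives
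$$\mathbb H(X\mid S)\ge n\log\ell+\frac n2\log\frac{(1-\delta)^2}{4\pi^2\Gamma_n}-o(1).\tag{6}$$

Add (5) and (6). As $\ell\to\infty$, the vector $A/\ell$ converges in law and in second moment to the uniform distribution on a unit cube. Lower semicontinuity of $\mathbb D(\cdot\|\varphi)$ then gives $\limsup_\ell\,(h(A)-n\log\ell)\le0$. Letting $\ell\to\infty$ and then $\delta\to0$ completes the proof. $\square$

### B. Construction

We put Gaussian weights on a design, and then cancel the components of the error that the channel attenuates least.

Let $\Psi_k$, $k\in\mathbb N^n$, be the orthonormal Hermite functions of $L^2(\mathbb R^n)$, scaled so that $\Psi_0\propto f_s$. They are bounded uniformly in $k$, and $|\hat\Psi_k(\xi)|=(2\pi s^2)^{n/2}|\Psi_k(s^2\xi)|$. With $|k|=\sum_jk_j$, Mehler's formula [16] states that, for $0<t<1$,
$$\sum_kt^{|k|}\Psi_k(x)\Psi_k(x')=C_t\exp\Big\{-\frac{(1+t^2)(\|x\|^2+\|x'\|^2)-4t\langle x,x'\rangle}{2s^2(1-t^2)}\Big\}.\tag{7}$$
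In particular,
$$\sum_kt^{|k|}|\hat\Psi_k(\xi)|^2=C'_t\,e^{-\beta_t\|\xi\|^2},\qquad\beta_t=s^2\,\frac{1-t}{1+t}.\tag{8}$$

The kernel of the quadratic form $\|Tr\|_2^2$ is the joint density of two standard Gaussian vectors with correlation $\alpha$. By (1), it is a constant multiple of (7) at $t=q$. Therefore
$$\|Tr\|_2^2=C\sum_kq^{|k|}\langle r,\Psi_k\rangle^2.\tag{9}$$
The interchange of sum and integral is justified by Cauchy–Schwarz and (7) whenever $|r|$ integrates every Gaussian, as all our measures do.

Fix a design and shrink it, so that its spectral gap $\omega$ tends to infinity. Its *comb* is the measure
$$\mu=V(\Lambda)\sum_x\mathbb P(U=x\bmod\Lambda)\,\delta_x=1+\sum_{\xi\in2\pi\Lambda^*,\ \|\xi\|\ge\omega}c_\xi\, e^{i\langle\xi,\cdot\rangle},\qquad|c_\xi|\le1.$$
Put $b_k=\langle\mu-1,\Psi_k\rangle$. Minkowski's inequality and (8) give $\sum_kt^{|k|}b_k^2\le Ce^{-\beta_t\omega^2}$. So for fixed $t\in(q,1)$ and every $N$,
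$$\sum_{|k|<N}b_k^2\le Ct^{-N}e^{-\beta_t\omega^2},\qquad\sum_{|k|\ge N}q^{|k|}b_k^2\le Cq^Nt^{-N}e^{-\beta_t\omega^2}.\tag{10}$$

A power deficit enters (2) linearly, so we must meet the power constraint exactly.

**Lemma 3 (Power adjustment).** *Let $\nu$ be the comb of a shrinking lattice coset of fixed shape. Suppose $r\ge g_0\nu$ for a number $g_0\in(0,1]$, and $d:=\|Tr-1\|_2=o(g_0)$. Then for some $b=O(d)$, the measure $\varphi\cdot(r+b\cos(x_1)\nu)$ is a positive multiple of the law of an input with $\Delta=O(d^2)$.*

*Proof.* We have
$$\int(\|x\|^2-n)\varphi\,dr=\frac1\alpha\int(\|y\|^2-n)(Tr-1)\,\varphi\,dy=O(d),$$
while $\int(\|x\|^2-n)\cos(x_1)\varphi\,d\nu\to-e^{-1/2}$. So there is $b=O(d)$ for which $r'=r+b\cos(x_1)\nu$ satisfies $\int(\|x\|^2-n)\varphi\,dr'=0$.

Eventually $r'\ge0$ and $T\nu\le2$. Hence $\|Tr'-1\|_2=O(d)$ and $\int\varphi\,dr'=1+O(d)$. The claim follows from (2) and the inequality $\mathbb D\le\chi^2$. $\square$

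**Lemma 4.** *Fix a design $(\Lambda,U)$ up to scaling, and fix $\rho\in(0,1)$. As $\omega\to\infty$, there are inputs with*
$$\Delta(X)\le Ce^{-\rho\kappa\omega^2},\qquad\mathbb H(X)\le\frac n2\log\frac{e\,\omega^2}{2\pi\gamma(\Lambda,U)}+o(1).$$

*Proof.* Choose $t\in(q,1)$ so close to 1 that
$$\frac\rho2\log\frac1t<\frac{1-t}{1+t}.\tag{11}$$
Let $N=\lceil\rho s^2\omega^2/2\rceil$ and $p=\sum_{|k|<N}b_k\Psi_k$. By (11), $t^{-N}e^{-\beta_t\omega^2}\le Ce^{-c\omega^2}$. Now (8)–(10) give
$$\|p\|_\infty\le Ce^{-c\omega^2},\qquad|\hat p(\zeta)|\le e^{C\omega^2-c\|\zeta\|^2},\qquad\|T(\mu-1-p)\|_2^2\le Cq^N\le Ce^{-\rho\kappa\omega^2}.$$

The measure $\mu-p$ need not be positive or discrete. To repair this, let $\nu$ be the comb of $\omega^{-2}\mathbb Z^n$, and put
$$g=\omega^{-1}-(1-\omega^{-1})p,\qquad r=(1-\omega^{-1})\mu+g\nu.$$
Then $\omega g\to1$ uniformly, and
$$r-1=(1-\omega^{-1})(\mu-1-p)+g\,(\nu-1).$$
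By Poisson summation,
$$|T(g(\nu-1))|\le\sum_{\xi\in2\pi\omega^2\mathbb Z^n\setminus\{0\}}\Big(e^{-\frac{1-\alpha}2\|\xi\|^2}+\int|\hat p(\zeta)|\,e^{-\frac{1-\alpha}2\|\xi+\zeta\|^2}d\zeta\Big)\le Ce^{-c\omega^4}.$$
Lemma 3, with $g_0=1/(2\omega)$, now provides an input $X$ with the stated gap.

This input is a mixture of two laws. One has weight $O(1/\omega)$, lives on $\omega^{-2}\mathbb Z^n$ and has bounded second moment, so its entropy is $O(\log\omega)$. The other is the normalization of $\varphi\mu$. Riemann sums of $\varphi$ and $\|x\|^2\varphi$ converge uniformly over the cosets of $\Lambda$, so its entropy is
$$\frac n2\log2\pi e-\log V(\Lambda)+\mathbb H(U)+o(1)=\frac n2\log\frac{e\,\omega^2}{2\pi\gamma(\Lambda,U)}+o(1).$$
Mixing adds at most $O(\omega^{-1}\log\omega)$. $\square$

The converse and the construction match, and we arrive at the main result.

**Theorem 2 (Least gap at high entropy).** *For every fixed $n\ge1$ and $\mathsf{SNR}>0$,*
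$$\lim_{H\to\infty}e^{-2H}\log\frac1{\Delta_n(H)}=\frac{2\pi}e\,\kappa\,\Gamma_n=\frac\pi e\,\eta\tanh\eta\;\Gamma_n.$$

*Proof.* Apply Lemma 4 with $\omega^2=\rho\frac{2\pi}e\gamma(\Lambda,U)e^{2H}$. The entropy is eventually below $nH$, so the lower limit is at least $\rho^2\frac{2\pi}e\kappa\,\gamma(\Lambda,U)$. Let $\rho\to1$ and take the supremum over designs.

Suppose the upper limit exceeded the claimed value. Then for some $\rho<1$, a sequence of inputs with $\mathbb H(X)\le nH$ would satisfy (4) with $K^2=\frac{2\pi}{e\rho}\Gamma_ne^{2H}$. Lemma 2 would give $\mathbb H(X)\ge nH+\frac n2\log\frac1\rho-o(1)$, a contradiction. $\square$

### C. Comparison With the Lattice Gaussian

For the lattice Gaussian of Theorem 1(a), the entropy formula [3, Lemma 6] shows that $e^{-2H}\log(1/\Delta)\to\frac{2\pi}e(1-\alpha)\gamma(\Lambda_0^*)$. The optimum is larger by the factor
$$\frac{\Gamma_n}{\gamma(\Lambda_0^*)}\cdot\frac\eta2\coth\frac\eta2>1.$$
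The second factor is about $1.02$ at 10 dB, $1.14$ at 0 dB and $1.69$ at $-10$ dB. It is unbounded as $\mathsf{SNR}\to0$. For $\mathbb Z$, $E_8$ and the Leech lattice, Lemma 4 recovers this loss by moving only a vanishing amount of probability off the lattice.

## IV. Structure of Optimal Constellations

For a discrete input $X$ with $\mathbb H(X)\le nH$, let $a=\sqrt{2\pi e}\,e^{-H}$. The *local view* from $x$ is the measure
$$M_x(A)=\frac{\mathbb P(X\in x+aA)}{a^n\varphi(x)}.$$
It magnifies the constellation by $1/a$ and divides out the Gaussian weight. We use the vague topology, that is, convergence against continuous functions of compact support.

**Theorem 3 (Optimal inputs are locally lattices).** *Let $n=8$ or $24$, and fix the SNR. Consider a sequence of inputs with $\mathbb H(X)\le nH$, $H\to\infty$ and $e^{-2H}\log(1/\Delta(X))\to\frac{2\pi}e\kappa\Gamma_n$. Then $M_X$ converges in probability to the set of counting measures of the orthogonal images of the unit-volume $E_8$ or Leech lattice, respectively.*

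*Proof.* Let $f$ and $\omega_0=2\pi\sqrt{\gamma_n}$ be as in (3), and let $B=\{\|x\|^2\le\log(1/a)\}$. For each $\omega_1\in[1,\omega_0)$, condition (4) holds with $K=\omega_1/a$ and some $\rho<1$. By Lemma 1,
$$\int w\,dM_x\to\int w\quad\text{uniformly in }x\in B\tag{12}$$
for every Schwartz $w$ with $\hat w$ supported in the open ball of radius $\omega_0$. Every rapidly decreasing function is dominated by such a $w$ (see Appendix A), so its integrals against these $M_x$ stay bounded.

By (2), $\mathbb E\|X\|^2\to n$ and $Z$ converges in law to $\varphi$. Characteristic functions show that $X$ does too. Hence $\|X\|^2$ is uniformly integrable.

*Step 1: a pair inequality.* Fix $\lambda\in(0,1)$. Multiply the transform of $f(\lambda\,\cdot)$ by a smooth even cutoff with values in $[0,1]$, equal to 1 for $\|\xi\|\le\lambda\omega_0$ and supported in $\|\xi\|<\omega_0$. This defines a function $w$ to which (12) applies. It has $\int w=\lambda^{-n}$, and $w-f(\lambda\,\cdot)$ is positive definite.

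Let $\chi$ be smooth and compactly supported, with values in $[0,1]$ and $\chi=1$ on $\|x\|\le R$. Put $\psi=\chi/\sqrt\varphi$. For an independent copy $X'$ of $X$,
$$a^{-n}\,\mathbb E\Big[\psi(X)\psi(X')f\Big(\lambda\frac{X'-X}a\Big)\Big]\le a^{-n}\,\mathbb E\Big[\psi(X)\psi(X')\,w\Big(\frac{X'-X}a\Big)\Big]\le\lambda^{-n}+o(1).$$
For the last inequality, condition on $X$ and use $\psi(X+ay)=\psi(X)+O(a\|y\|)$ together with (12).

On the left, keep only the terms with $\|X\|\le R$ and $\|X'-X\|\le aL$, and then let $\lambda\to1$. Writing $F_L(x)=\int_{\|y\|\le L}f\,dM_x$, we obtain
$$\limsup\mathbb E\big[F_L(X);\ \|X\|\le R\big]\le1\quad\text{for all }R,L.\tag{13}$$

*Step 2: the entropy constraint forces equality.* Let $m(x)=M_x(\{0\})$, so that $m\le F_L$. By the choice of $a$,
$$\mathbb E\log m(X)=nH-\mathbb H(X)+\tfrac12\big(\mathbb E\|X\|^2-n\big)\ge-o(1).$$
Also $\log m(x)\le C(1+\|x\|^2)$. On $B$ this follows from (12), and off $B$ from $m\le1/(a^n\varphi)$. Combining these facts with (13),
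$$\limsup\mathbb E\big[(F_L-m)+(m-1-\log m);\ \|X\|\le R\big]\le C\limsup\mathbb E\big[1+\|X\|^2;\ \|X\|>R\big].$$
Both terms on the left are nonnegative, and the right side vanishes as $R\to\infty$. So $m(X)\to1$ and $F_L(X)-m(X)\to0$ in probability.

Call $x$ *good* if $|m(x)-1|\le\delta$ and $F_L(x)-m(x)\le\delta$. Exchanging the roles of $X$ and $X'$ and using the local mass bound gives
$$\mathbb E\big[M_X\{\|y\|\le L:\ X+ay\text{ is not good}\};\ \|X\|\le R\big]\le C\,\mathbb P(X'\text{ is not good})\to0.$$
Let $\delta\to0$ and $L\to\infty$ slowly. With probability tending to one, $X$ is a good point of $B$, and all but $\delta$ of the mass of $M_X$ within distance $L$ lies on good points.

*Step 3: identifying the limit.* Take any sequence of points with these properties. Their local views are relatively compact; let $M$ be a limit. In a bounded region, the good points have masses tending to 1, and distinct good points $y,y'$ satisfy $f(y-y')=O(\delta)$. Since $f(0)=1$, they stay separated. Thus $M$ is the counting measure of a set $S\ni0$ whose nonzero differences are zeros of $f$. The limit (12) passes to $M$, because $\int\|y\|\,|w|\,dM_x$ is bounded.

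By (3), $S$ has even squared norms and integer inner products, so it generates an even lattice $\Lambda$. For nonzero $w\ge0$ in $\mathcal B$ and $R\ge1$,
$$R^{-n}\sum_{y\in\Lambda}w(y/R)\ge R^{-n}\sum_{y\in S}w(y/R)=\int w.$$
Letting $R\to\infty$ shows that $\Lambda$ has full rank and $V(\Lambda)\le1$. As $V(\Lambda)^2$ is an integer, $\Lambda$ is unimodular.

Poisson summation now gives $\sum_\Lambda w=\int w=\sum_Sw$ for all $w\in\mathcal B$. Taking translates of a nonnegative $w$ shows that $S=\Lambda$. By (3), the minimal squared norm of $\Lambda$ is at least $\gamma_n$. The only such even unimodular lattices are $E_8$ and the Leech lattice [15]. $\square$

## V. Conclusions and Discussion

At fixed dimension and SNR, the doubly exponential decay implied by [3] has the right form, and Theorem 2 gives its best constant. In dimensions 8 and 24, attaining that constant requires an input that is locally a lattice with Gaussian weights. It also requires a small departure from the exact lattice Gaussian distribution.

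Some cases remain open. Theorem 1 does not decide whether the lattice Gaussian is optimal on its own lattice for $1/6\le\mathsf{SNR}\le1$. We have evaluated $\Gamma_n$ only for $n=1,8,24$. The planar certificate announced in [17] would add $\Gamma_2=2/\sqrt3$ through Proposition 1. Finally, our estimates are not uniform in $n$.

## Appendix A: Proof of Lemma 1

Let $\delta=e^{-\kappa K^2/\rho}$, and let $p_Z$ be the density of $Z$. By (2), $\int(\sqrt{p_Z}-\sqrt\varphi)^2\le\mathbb D(Z\|\varphi)\le\delta$. Factoring $p_Z-\varphi$ and applying Cauchy–Schwarz gives, for bounded $G$,
$$\Big|\mathbb EG(Z)-\int G\varphi\Big|\le2\sqrt\delta\,\|G\|_2+\delta\,\|G\|_\infty.\tag{14}$$

*Step 1: Hermite moments.* Let $Q_j$ be the orthonormal polynomials for the standard normal law on $\mathbb R$. Put $\theta=f_s/\varphi$, which is bounded because $s<1$. Fix a unit vector $\mathbf e$. For $a,b\in\mathbb C$ define
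$$G_{a,b}(y)=e^{ab}\,\frac{f_{\sqrt{1-q}}(y-\zeta\mathbf e)}{\varphi(y)},\qquad\zeta=\zeta_1+i\zeta_2=\frac{s(a+b)}{\sqrt\alpha},$$
where the Gaussian is continued analytically. By (1), $\alpha(1-q)+1-\alpha=s^2$. Gaussian convolution and the Hermite generating function therefore give
$$TG_{a,b}(x)=e^{ab}\,\frac{f_s(x-s(a+b)\mathbf e)}{\varphi(x)}=\theta(x)\sum_{j,k}\frac{a^jb^k}{\sqrt{j!\,k!}}\,(Q_jQ_k)\Big(\frac{\langle\mathbf e,x\rangle}s\Big).$$
Completing squares,
$$\|G_{a,b}\|_2=C\exp\Big\{\Re(ab)+\frac{\zeta_1^2}{2(1+q)}+\frac{\zeta_2^2}{2(1-q)}\Big\}\le Ce^{(|a|^2+|b|^2)/(2q)},$$
$$\|G_{a,b}\|_\infty=C\exp\Big\{\Re(ab)+\frac{\zeta_1^2}{2q}+\frac{\zeta_2^2}{2(1-q)}\Big\}\le Ce^{(|a|^2+|b|^2)/(2q^2)}.$$
The inequalities use $s^2/\alpha=(1-q^2)/(2q)$ and $4\Re(ab)\le\Re\big((a+b)^2\big)+|a-b|^2$.

Let $G_{jk}$ be the coefficient of $a^jb^k/\sqrt{j!\,k!}$ in $G_{a,b}$. Apply Cauchy's formula with $(|a|^2,|b|^2)=(jq,kq)$ for the first norm and $(jq^2,kq^2)$ for the second. By Stirling's formula, for $j,k\le N$,
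$$\|G_{jk}\|_2\le C\sqrt N\,q^{-N},\qquad\|G_{jk}\|_\infty\le C\sqrt N\,q^{-2N}.$$
Take $N=\lceil s^2K^2/(4\sqrt\rho)\rceil$. Then $\delta q^{-2N}\le Ce^{-\kappa K^2(1/\rho-1/\sqrt\rho)}$, which is exponentially small.

Let $\nu$ be the image of the measure $\theta(x)\,\mathbb P(X\in dx)$ under $x\mapsto\langle\mathbf e,x\rangle/s$. Since $\int G_{jk}\varphi=\int(TG_{jk})\varphi=\mathbf 1_{j=k}$, inequality (14) yields
$$\Big|\int Q_jQ_k\,d\nu-\mathbf 1_{j=k}\Big|\le Ce^{-cK^2},\qquad j,k\le N.\tag{15}$$

*Step 2: from moments to frequencies.* For $0\le v\le sK/2$, put
$$a_j(v)=e^{-v^2/2}\frac{(iv)^j}{\sqrt{j!}},\qquad P_v=\sum_{j<N}a_j(v)Q_j.$$
Then $P_0=1$, and the recurrence $xQ_j=\sqrt{j+1}\,Q_{j+1}+\sqrt j\,Q_{j-1}$ gives
$$\partial_vP_v-ixP_v=i\sqrt N\,(a_NQ_{N-1}-a_{N-1}Q_N).$$
The numbers $|a_j|^2$ are Poisson probabilities with mean $v^2\le\sqrt\rho\,N$. So $a_{N-1}$ and $a_N$ are $O(e^{-cK^2})$. Multiplying by $e^{-ivx}$ and integrating in $v$ gives
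$$|P_v(x)-e^{ivx}|\le Ce^{-cK^2}\big(|Q_{N-1}(x)|+|Q_N(x)|\big).$$
By (15), this error is exponentially small in $L^2(\nu)$, as it is for the standard normal law. Also by (15), the integrals of $P_v^2$ under these two measures differ by $O(e^{-cK^2})$. Hence so do the integrals of $e^{2ivx}$. Taking $\xi=2v\mathbf e/s$, we obtain
$$\sup_{\|\xi\|\le K}\big|\mathbb E\,\theta(X)e^{i\langle\xi,X\rangle}-\hat f_s(\xi)\big|\le Ce^{-cK^2}.\tag{16}$$

*Step 3: removing the weight $\theta$.* First, every rapidly decreasing function $g$ is dominated by a member of $\mathcal B$. Indeed, choose a nonnegative $k\in\mathcal B$ with $k\ge1$ on a small cube $J$, and tile space by cubes $z+J$. Then $\sum_z(\sup_{z+J}|g|)\,k(\cdot-z)$ lies in $\mathcal B$ and dominates $|g|$.

Let $u\in B_K$ and $w_K(x)=K^nw(K(x-u))$. Fourier inversion and (16) give
$$\mathbb E\,\theta(X)w_K(X)=\int w_Kf_s+O(K^ne^{-cK^2}).$$
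For $\|x-u\|>K^{-1/2}$, the function $w_K$ is smaller than any power of $1/K$, both uniformly and in $L^1$. In contrast, $f_s(u)$, $\theta(u)$ and $\varphi(u)$ are at least $K^{-C}$. For $\|x-u\|\le K^{-1/2}$, both $f_s(x)/f_s(u)$ and $\theta(x)/\theta(u)$ are $1+O(K^{-1/3})$. It follows that
$$\mathbb E\,\theta(X)w_K(X)=f_s(u)\Big(\int w+O(K^{-1/3})\Big).$$
Applying this to a majorant of $|w|$ gives $\mathbb E\,\theta(X)|w_K(X)|\le Cf_s(u)$. So replacing $\theta(X)$ by $\theta(u)$ changes the left side by $O(K^{-1/3})f_s(u)$. Dividing by $\theta(u)$ proves the lemma. $\square$

## Appendix B: Proof of Theorem 1

Let $\Xi$ be the set of shortest nonzero vectors of $2\pi\Lambda^*$, and let $\omega$ be their length. Put $\varepsilon_0=e^{-(1-\alpha)\omega^2/2}$, so that $\varepsilon=(\tau+o(1))\varepsilon_0$.

*Part (a).* By Poisson summation, $D_{\Lambda-\mathbf c,\sigma}$ has energy $n\sigma^2+O(\omega^2e^{-\sigma^2\omega^2/2})$, uniformly for $\sigma\in[1/2,2]$. Hence $\sigma_s$ exists, and $\sigma_s^2=1+O(\omega^2e^{-\omega^2/2})$.

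Let $\sigma_y^2=\sigma_s^2+1/\mathsf{SNR}$ and $\alpha'=\sigma_s^2/\sigma_y^2$. Completing the square and applying Poisson summation again gives, uniformly in $y$,
$$\frac{p_Y(y)}{f_{\sigma_y}(y)}=1+\varepsilon_0\sum_{\xi\in\Xi}e^{i\langle\xi,\alpha'y+\mathbf c\rangle}+o(\varepsilon_0).$$
These exponentials are asymptotically orthonormal under $f_{\sigma_y}$, so $\mathbb D(Y\|f_{\sigma_y})=(\tau/2+o(1))\varepsilon_0^2$. The gap is the divergence from the Gaussian of variance $1+1/\mathsf{SNR}$. It differs from this value by $O((\sigma_s^2-1)^2)=o(\varepsilon_0^2)$.

*Part (b).* Let $\lambda=\exp\{-(1-\alpha)(2\alpha-1)\omega^2/(2\alpha)\}$, which tends to zero because $\alpha>1/2$. Define the bounded real function
$$G(y)=\sum_{\xi\in\Xi}\Big(e^{i\langle\xi,\sqrt\alpha\,y+\mathbf c\rangle}-\lambda\,e^{-i(1-\alpha)\langle\xi,y\rangle/\sqrt\alpha}\Big).$$
Then
$$TG(x)=e^{-\alpha(1-\alpha)\omega^2/2}\sum_{\xi\in\Xi}e^{-i(1-\alpha)\langle\xi,x\rangle}\big(e^{i\langle\xi,x+\mathbf c\rangle}-1\big),$$
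which vanishes on $\Lambda-\mathbf c$. So $\mathbb EG(Z)=0$ for every input on this coset.

On the other hand, $\|G\|_2^2\to\tau$ and $\int G\varphi=-\tau\varepsilon_0+O(e^{-\alpha\omega^2/2})=-(\tau+o(1))\varepsilon_0$. The variational inequality for divergence gives
$$\Delta(X)\ge\mathbb D(Z\|\varphi)\ge\varepsilon_0\,\mathbb EG(Z)-\log\int e^{\varepsilon_0G}\varphi=(\tau/2+o(1))\,\varepsilon_0^2.$$

*Part (c).* We use the notation of Section III-B, with $\mu$ the comb of $\Lambda-\mathbf c$. Fix $\rho<1$, choose $t$ as in (11), and now take $N=\lceil\rho s^2\omega^2/8\rceil$.

For $|j|,|k|<N$, convolving the bounds from (8) gives $|\widehat{\Psi_j\Psi_k}(\xi)|\le Ct^{-N}e^{-\beta_t\|\xi\|^2/4}$. By Poisson summation and (11), the Gram matrix of these $\Psi_k$ under $\mu$ is exponentially close to the identity.

We can therefore find $p=\sum_{|k|<N}b'_k\Psi_k$ such that $r=(1-p)\mu$ satisfies $\langle r-1,\Psi_k\rangle=0$ for all $|k|<N$. Its coefficients obey $\|b'\|^2\le4\sum_{|k|<N}b_k^2$. By (10), $\|p\|_\infty\to0$.

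Using (7) on the diagonal, with parameter arbitrarily close to 1, gives $\int|\Psi_j|\,d\mu\le e^{o(\omega^2)}$ for $|j|<N$. Thus $|\langle p\mu,\Psi_k\rangle|\le e^{o(\omega^2)}\|b'\|$ for all $k$. Now apply (9) and (10) with any fixed parameter $t_1\in(q,1)$:
$$\|Tr-1\|_2^2\le e^{-(E(t_1)-o(1))\,\omega^2},\qquad E(t_1)=\frac{\rho s^2}8\log\frac{t_1}q+\beta_{t_1}.$$
By (1), $E(q)=1-\alpha$. Moreover, $E'(q)>0$ exactly when $\rho(1+q)^2>16q$, that is, when $\rho(1+\cosh\eta)>8$.

If $\mathsf{SNR}<1/6$, then $\cosh\eta>7$, so this holds for $\rho$ near 1. Hence $E(t_1)>1-\alpha$ for some $t_1$. Lemma 3, with $\nu=\mu$ and $g_0=1/2$, gives the required input on $\Lambda-\mathbf c$. $\square$
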